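# The Price of Batching for Adversarial Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the minimax regret of adversarial online learning when the $T$ rounds must be played in $B$ batches chosen by the learner. For non-stochastic bandits with $N$ arms it is $\Theta\big(\min\{T,\sqrt{NT}+\frac TB\log N\}\big)$. This closes the gap between the orders $T/B$ and $T/\sqrt B$ left by Esfandiari, Karbasi, Mehrabian and Mirrokni. For prediction with expert advice it is $\Theta\big(\min\{T,\sqrt{T\log N}+\frac TB\log N\}\big)$. Thus about $\sqrt{T\log N}$ batches suffice for the optimal rate, whereas a fixed schedule needs $\Omega(T)$. We also obtain tight bounds for linear optimization over the sphere and the cube, and a nearly tight bound for linear bandits.

## 1 Introduction

Many sequential decision makers cannot look at their data after every decision. A clinical trial has a few interim analyses, and a deployed recommender is retrained only from time to time. In the *batched* model, the learner divides the rounds into at most $B$ consecutive batches. It commits to all the decisions of a batch at once, and sees their outcomes when the batch ends.

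For stochastic bandits, $O(\log\log T)$ batches suffice for near-optimal regret (Perchet et al., 2016; Gao et al., 2019). Esfandiari et al. (2021) introduced the adversarial version. With predetermined batch sizes they found the optimal regret to be $\tilde\Theta(\sqrt{NT}+T/\sqrt B)$. For general batched learners they proved a lower bound of $\Omega(T/B)$. To our knowledge, the gap between $T/B$ and $T/\sqrt B$ has remained open, even for two arms.

We show that $T/B$ is the right order. The approach comes from Agarwal and Singh (2017), who turned the multiplicative price of differential privacy in online linear optimization into an additive one.

### 1.1 Full-Information Setting: Batching for Free

We convert any sufficiently stable algorithm for online linear optimization into a batched algorithm with *exactly the same* expected loss in every round (Theorem 3.1). The only cost is the extra regularization needed for stability. For $N$ experts the resulting regret is at most
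$$\sqrt{\tfrac12T\log N}+\tfrac{3T}{B}\log N .$$
When $B\gg\sqrt{T\log N}$, even the leading constant of exponential weights is preserved. Table 1 lists the results.

| Problem ($N$ dimensions) | Previous best regret | Our regret (tight) | Without batching |
|---|---|---|---|
| Expert advice | $O(T\sqrt{\log N/B})$ | $\Theta(\sqrt{T\log N}+\frac TB\log N)$ | $\Theta(\sqrt{T\log N})$ |
| Sphere | $O(T/\sqrt B)$ | $\Theta(\sqrt T+\frac TB)$ | $\Theta(\sqrt T)$ |
| Cube | $O(T\sqrt{N/B})$ | $\Theta(\sqrt{NT}+\frac{NT}B)$ | $\Theta(\sqrt{NT})$ |

*Table 1: Full information. All entries are capped at order $T$. The previous bounds come from treating each batch as one round.*

### 1.2 Bandits: Reduction to the Unbatched Setting

With bandit feedback, we simulate an unbatched algorithm whose exploration distribution is slightly out of date. For multi-armed bandits this gives regret $O(\sqrt{NT}+\frac TB\log N)$, and we prove a matching lower bound (Theorem 4.1). In particular, when $T/N$ is large, $\Theta(\sqrt{T/N}\log N)$ batches are necessary and sufficient for $O(\sqrt{NT})$ regret. The reduction also applies to linear bandits (Theorem 4.5). Table 2 lists the results.

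| Problem | Previous best regret | Our regret | Without batching |
|---|---|---|---|
| $N$-armed bandits | $O(\sqrt{NT}+T\sqrt{\log N/B})$ | $\Theta(\sqrt{NT}+\frac TB\log N)$ | $\Theta(\sqrt{NT})$ |
| Linear bandits in $\mathbb R^n$ | $\tilde O(n\sqrt T+T\sqrt{n/B})$ | $\tilde O(n\sqrt T+\frac{nT}B)$ | $\tilde\Theta(n\sqrt T)$ |

*Table 2: Bandit feedback. All entries are capped at order $T$, and tildes hide logarithmic factors.*

### 1.3 Related Work

The closest work is that of Esfandiari et al. (2021). Their upper bound treats batching as a feedback delay of $T/B$ rounds and applies the delayed bandit algorithm of Cesa-Bianchi et al. (2016). The previous bounds in Table 2 follow in the same way from Zimmert and Seldin (2020) and Ito et al. (2020). This route cannot beat $T/\sqrt B$, because a constant delay $d$ forces regret $\Omega(\sqrt{dT})$ (Weinberger and Ordentlich, 2002; see also Joulani et al., 2013). Ryabchenko et al. (2025) observe one random representative from each batch of a fixed schedule, in a model with limited tracking capacity. The $\Omega(T/\sqrt B)$ lower bound for predetermined batches uses an adversary who knows where the batches end. Our schedule is independent of the data, but it is random.

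A related line of work limits how often the learner changes its decision. For experts, $S$ switches cost an additive $O(\frac TS\log N)$ (Kalai and Vempala, 2005; Geulen et al., 2010; Altschuler and Talwar, 2018). These algorithms also work by preserving the marginals of another algorithm. However, they consult the incoming losses to decide when to switch. For bandits, switching is much more expensive than batching: with a unit cost per switch, the regret is $\tilde\Theta(T^{2/3})$ (Dekel et al., 2014).

### 1.4 Overview of Our Techniques

**Full-Information Setting.** Against an oblivious adversary, the expected regret on linear losses depends only on the one-round marginals of the decisions. Agarwal and Singh (2017) exploit this by padding their privacy noise so that it has the same law in every round. Their algorithm then has the marginals of a non-private one, and the noise is charged once, in the bias term of the regret bound.

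We treat the *age* of the learner's information as they treat noise. A random shift of the schedule gives the age the same law in every round, although the ages are completely dependent. The learner then overshoots in the direction of the latest update of an unbatched algorithm, by an amount that depends on the age. A telescoping sum shows that the expected decision is the *current* iterate of that algorithm. Keeping the overshoot feasible requires stronger regularization, which again affects only the bias term.

Extrapolation is familiar from optimistic methods for delayed feedback (Flaspohler et al., 2021), where it helps on predictable sequences. Randomized telescoping sums are a standard debiasing device (Rhee and Glynn, 2015). On the simplex, our stability condition is the inequality behind the shrinking dartboard of Geulen et al. (2010), and is close to the one-step privacy condition of Abernethy et al. (2019).

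**Bandit Feedback.** There are two further difficulties. First, the simulated algorithm must be independent of the shift. We therefore let it learn only from a random half of the rounds, in which the sampling rule ignores the schedule. Second, importance-weighted loss estimates are too large for stability. We put them in a queue that releases a bounded amount per round, much as in error feedback (Seide et al., 2014), and control the backlog by a Lyapunov drift argument (see Neely, 2010). The regularizer is the hybrid one of Zimmert and Seldin (2020).

## 2 Model and Preliminaries

**Full-Information Setting.** An oblivious adversary fixes loss vectors $l_1,\dots,l_T\in\mathcal Y$. It knows the algorithm, but not its random bits. In round $t$ the learner plays a point $\hat x_t$ of a compact convex set $\mathcal X\subseteq\mathbb R^N$, and the feedback is $l_t$. We define
$$\mathrm{Regret}=\mathbb E\sum_{t=1}^T\langle l_t,\hat x_t\rangle-\min_{x\in\mathcal X}\sum_{t=1}^T\langle l_t,x\rangle .$$
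We consider three instances.

- *Expert advice:* $\mathcal X$ is the simplex $\Delta_N$ with $N\ge2$, and $\mathcal Y=[0,1]^N$.
- *Sphere:* $\mathcal X$ and $\mathcal Y$ are both the Euclidean unit ball.
- *Cube:* $\mathcal X=[-1,1]^N$, and $\mathcal Y$ is the unit $\ell_1$ ball.

**Partial-Information Setting.** The learner plays an action $a_t$ from a set of $N\geq 2$ actions, and the feedback is the number $l_t(a_t)$. The regret is $\mathbb E\sum_tl_t(a_t)-\min_a\sum_tl_t(a)$. For *multi-armed bandits*, $l_t\in[0,1]^N$. For *linear bandits*, the actions span $\mathbb R^n$ and $l_t(a)=\langle\theta_t,a\rangle\in[-1,1]$.

**Definition 2.1 (Batched learner).** Let $1\le B\le T$. A $B$-batch learner chooses times $0=t_0\le t_1\le\dots\le t_B=T$. It chooses $t_k$ and its decisions for rounds $t_{k-1}+1,\dots,t_k$ using only its random bits and the feedback of rounds $1,\dots,t_{k-1}$.

**Notation.** Logarithms are natural, and inequalities between vectors are coordinatewise. Our upper bounds are trivial for $B=1$, so in proving them we assume $B\ge2$ and set
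$$\tau=\lceil T/(B-1)\rceil\le 3T/B .$$
The iterate of an unbatched algorithm *after* round $u$ is denoted by $x_u$, so that algorithm plays $x_{t-1}$ in round $t$. We put $x_u=x_0$ for $u<0$.

**The shifted schedule.** Draw $U$ uniformly from $\{0,\dots,\tau-1\}$. End a batch at round $T$, and at every round $1\le u<T$ with $u\equiv U\pmod\tau$. There are at most $\lceil(T-1)/\tau\rceil+1\le B$ batches.

Let $u(t)$ be the largest integer smaller than $t$ that is congruent to $U$ modulo $\tau$. It may be zero or negative. The feedback of all rounds up to $u(t)$ is known when round $t$ is planned. For every $t$, the age $A_t=t-u(t)$ is uniform on $\{1,\dots,\tau\}$.

## 3 Full-Information Setting: Batching for Free

Call a deterministic algorithm with iterates in $\mathcal X$ **$\tau$-stable** if, on every loss sequence,
$$x_{u-1}+\tau(x_u-x_{u-1})\in\mathcal X\qquad\text{for all }u .$$
On the simplex this means $x_u\ge(1-1/\tau)x_{u-1}$.

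**Theorem 3.1.** *Let $\mathcal A$ be $\tau$-stable. Algorithm 1 is a $B$-batch learner that plays in $\mathcal X$. On every loss sequence, its regret equals the regret of $\mathcal A$.*

> **Algorithm 1: Batched simulation of $\mathcal A$**
> 1. Draw the shifted schedule.
> 2. In round $t$, with $u=u(t)$, play
> $$\hat x_t=x_u+(\tau-A_t)(x_u-x_{u-1}).\tag{1}$$
> 3. When a batch ends, feed its loss vectors to $\mathcal A$ one at a time.

The overshoot in (1) is largest at the start of a batch and then decreases.

**Corollary 3.2.** *There are $B$-batch learners with the following guarantees.*

1. *Expert advice:* $\ \mathrm{Regret}\le\sqrt{\frac12T\log N}+\frac{3T}B\log N$.
2. *Sphere:* $\ \mathrm{Regret}\le\sqrt{2T}+\frac{6T}B$.
3. *Cube:* $\ \mathrm{Regret}\le\sqrt{2NT}+\frac{6NT}B$.

### 3.1 Proof of Theorem 3.1

**Feasibility.** The point $\hat x_t$ depends only on $U$ and the losses up to round $u=u(t)$. We can rewrite it as
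$$\hat x_t=x_{u-1}+k(x_u-x_{u-1}),\qquad k=\tau-A_t+1\in[1,\tau].\tag{2}$$
It lies in $\mathcal X$ by stability and convexity.

**Regret Analysis.** We use the following identity.

**Lemma 3.3 (Matching marginals).** *For any fixed sequence $(x_u)$ and any $t$, the point (1) satisfies $\mathbb E_U[\hat x_t]=x_{t-1}$.*

*Proof.* Since $A_t$ is uniform,
$$\mathbb E_U[\hat x_t]=\frac1\tau\sum_{A=1}^{\tau}\Big[(\tau-A+1)\,x_{t-A}-(\tau-A)\,x_{t-A-1}\Big].$$
The sum telescopes to $\tau x_{t-1}$. ∎

The losses are fixed in advance, so the iterates of $\mathcal A$ do not depend on $U$. Hence $\mathbb E\langle l_t,\hat x_t\rangle=\langle l_t,x_{t-1}\rangle$ for every $t$. Summing over $t$ proves the theorem. ∎

*Proof of Corollary 3.2.* Let $L_u=\sum_{s\le u}l_s$.

*Experts.* Take $x_u(i)\propto e^{-\eta L_u(i)}$. The regret is at most $\log N/\eta+\eta T/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Also $x_u\ge e^{-\eta}x_{u-1}\ge(1-\eta)x_{u-1}$. Choose $\eta=\min\{\sqrt{8\log N/T},\,1/\tau\}$.

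*Sphere.* Let $\Phi(\theta)=\sqrt{1+\|\theta\|_2^2}$ and $x_u=\nabla\Phi(-\eta L_u)$. With $x=\nabla\Phi(\theta)=\theta/\Phi(\theta)$, we have $\nabla^2\Phi=(I-xx^\top)/\Phi\preceq I$. Therefore
$$\eta\|L_T\|_2\le\Phi(-\eta L_T)\le1-\eta\sum_t\langle l_t,x_{t-1}\rangle+\frac{\eta^2}2\sum_t\|l_t\|_2^2 .$$
So the regret is at most $1/\eta+\frac\eta2\sum_t\|l_t\|_2^2$.

For stability, fix a unit vector $v$. Put $c=\langle v,x\rangle$ and $g(\theta)=1-c>0$. Then $\nabla g=-(v-cx)/\Phi$, and
$$\|v-cx\|_2^2\le1-c^2\le2g,\qquad \Phi^{-2}=1-\|x\|_2^2\le1-c^2\le2g .$$
Thus $\|\nabla\log g\|_2\le2$. If $\eta\le1/(2\tau)$, it follows that $g(-\eta L_u)\ge(1-1/\tau)\,g(-\eta L_{u-1})$. This rearranges to $\langle v,\,x_{u-1}+\tau(x_u-x_{u-1})\rangle\le1$. Since $v$ was arbitrary, the algorithm is $\tau$-stable. Choose $\eta=\min\{\sqrt{2/T},\,1/(2\tau)\}$.

*Cube.* Run the one-dimensional sphere algorithm in each coordinate. The regret is at most $N/\eta+\eta T/2$. Choose $\eta=\min\{\sqrt{2N/T},\,1/(2\tau)\}$. ∎

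### 3.2 Matching Lower Bounds

The next result extends the $\Omega(T/B)$ bound of Esfandiari et al. (2021) to include the dimension. It allows schedules that depend on the data.

**Theorem 3.4.** *On the cube of dimension $m$, every $B$-batch learner has regret $\Omega(\min\{T,\sqrt{mT}+mT/B\})$ on some loss sequence. Consequently, the three bounds of Corollary 3.2, capped at $T$, are optimal up to constant factors.*

*Proof.* It suffices to give a random loss sequence for each of the two terms.

For the first term, let $m'=\min\{m,T\}$. Give each coordinate $k\le m'$ its own $\lfloor T/m'\rfloor$ rounds of independent uniform losses $\pm e_k$, and give all other rounds zero loss. The learner's expected loss is zero. By Khintchine's inequality, the best point has expected loss $-\Omega(\sqrt{m'T})$.

For the second term, let $m'=\min\{m,B\}$ and suppose first that $T\ge4B$. Form $J=4B$ consecutive *slots* of length $L=\lfloor T/J\rfloor\ge T/(8B)$. Mark each slot independently with probability $p=m'/J$, and give it an independent uniform sign. For $k\le m'$, every round of the $k$-th marked slot has loss $e_k$ times the sign of the slot. All other losses are zero.

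Let $M$ be the number of marked slots. It has mean $m'$ and variance at most $m'$, so
$$\mathbb E\min\{M,m'\}=m'-\tfrac12\mathbb E|M-m'|\ge m'/2 .$$
The best point therefore has expected loss at most $-Lm'/2$.

Call a slot *cut* if the batch containing its first round ends before its last round. At most $B$ slots are cut. Whether a slot is cut is decided before the slot begins, so it is independent of the slot's mark and sign. In an uncut slot all decisions are made before the slot begins, and the learner's conditional expected loss is zero. In a cut slot it is at least $-pL$. Hence the expected regret is at least
$$\frac{Lm'}2-pLB=\frac{Lm'}4\ge\frac{m'T}{32B}.$$
If $T<4B$, use $J=T$ slots of length one. No slot can be cut, and the regret is at least $m'/2\ge m'T/(8B)$.

For the sphere, apply the case $m=1$ to the first coordinate. For experts, let $m=\lfloor\log_2N\rfloor$ and label the experts by vectors $s\in\{\pm1\}^m$, using every label at least once. Give an expert with label $s$ the loss $(1+\langle l_t,s\rangle)/2$. A distribution over experts yields a point of the cube by averaging labels, and its regret is half the regret of that point. ∎

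## 4 Batched Multi-Armed Bandits

**Theorem 4.1 (Batched multi-armed bandits).** *Run Algorithm 2 with $\gamma=0$ and*
$$R(x)=\sum_{i=1}^N\Big(8\tau\,x(i)\log x(i)-8\sqrt{T\,x(i)}\Big),\qquad y_t(i)=\frac{2b_t\,\mathbf 1[a_t'=i]\,l_t(i)}{q_t(i)} .$$
*It is a $B$-batch learner with*
$$\mathrm{Regret}\le23\sqrt{NT}+\frac{24\,T}B\log N .$$
*For all $N\ge2$ and $1\le B\le T$, the minimax regret is $\Theta\big(\min\{T,\sqrt{NT}+\frac TB\log N\}\big)$.*

**Bandit Feedback: Reduction to the Unbatched Setting**

A fair coin decides the role of each round. A *probing* round collects data. A *correcting* round discards its feedback, and serves only to bring the overall marginal to the desired value.

> **Algorithm 2: Batched bandit reduction**
>
> **Input:** regularizer $R$ on $\Delta_N$, exploration distribution $\mu$, mixing weight $\gamma$, estimator $y_t$.
> 1. Draw the shifted schedule. Set $x_0=\arg\min R$ and $Q_0=0$.
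> 2. At the start of a batch, plan each of its rounds $t$ as follows.
>    - Set $q_t=(1-\gamma)x_{t-\tau-1}+\gamma\mu$. Independently draw a fair bit $b_t$ and an action $a'_t\sim q_t$.
>    - If $b_t=1$, play $a_t=a'_t$.
>    - If $b_t=0$, play $a_t\sim2\hat x_t-x_{t-\tau-1}$, with $\hat x_t$ given by (1).
> 3. At the end of the batch, go through its rounds in order. Compute $y_t$ from $(q_t,b_t,a'_t,b_tl_t(a'_t))$ and call Algorithm 3.

> **Algorithm 3: Follow-the-Regularized-Leader behind a queue**
> 1. Let $z_t$ be $Q_{t-1}+y_t$ with every coordinate clipped to $[-2,2]$.
> 2. Set $Q_t=Q_{t-1}+y_t-z_t$.
> 3. Set $x_t=\arg\min_{x\in\Delta_N}\big\langle\sum_{s\le t}z_s,\,x\big\rangle+R(x)$.

Generate $a'_t$ from $q_t$ using a fresh uniform variable $\omega_t$. By induction, $(y_t,z_t,Q_t,x_t)$ is a function of the losses and $(b_s,\omega_s)_{s\le t}$ alone. The schedule affects when these quantities are computed, but not their values. We write $\mathbb E_t$ for expectation given $(b_s,\omega_s)_{s<t}$.

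**Lemma 4.2 (Simulation).** *Suppose that, for all $t$, we always have*
$$e^{-1/(4\tau)}x_{t-1}\le x_t\le e^{1/(4\tau)}x_{t-1}.\tag{3}$$
*Then Algorithm 2 is a well-defined $B$-batch learner. For losses in $[-1,1]$,*
$$\mathbb E\sum_tl_t(a_t)\le\mathbb E\sum_t\langle l_t,x_{t-1}\rangle+\gamma T .$$

*Proof.* Let $u=u(t)$. Round $t$ uses only iterates with index at most $u$, and these are known when its batch starts. By (2) and (3),
$$\hat x_t\ge\tfrac34x_{u-1}\ge\tfrac34e^{-1/4}x_{t-\tau-1}\ge\tfrac12x_{t-\tau-1}.$$
So $2\hat x_t-x_{t-\tau-1}$ is nonnegative, and its coordinates sum to one.

Given $U$ and $(b_s,\omega_s)_{s<t}$, the action $a_t$ has law $\hat x_t+\frac\gamma2(\mu-x_{t-\tau-1})$. The whole sequence $(x_u)$ is independent of $U$. Conditioning on this sequence and applying Lemma 3.3 gives $\mathbb E\hat x_t=\mathbb Ex_{t-1}$. The term involving $\gamma$ costs at most $\gamma$ per round. ∎

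**Lemma 4.3 (Regret behind a queue).** *Suppose $\mathbb E_ty_t=l_t$, and let $D_R=\max R-\min R$. For every action $a$,*
$$\mathbb E\sum_{t=1}^T\big(\langle l_t,x_{t-1}\rangle-l_t(a)\big)\le D_R+\mathbb E\Big[\sum_{t=1}^T\langle z_t+Q_t,\,x_{t-1}-x_t\rangle+\langle Q_T,x_T\rangle-Q_T(a)\Big].$$

*Proof.* By unbiasedness, we may replace $l_t$ on the left by $y_t=z_t+Q_t-Q_{t-1}$. Summation by parts gives
$$\sum_t\langle y_t,x_{t-1}\rangle=\sum_t\langle z_t,x_t\rangle+\sum_t\langle z_t+Q_t,\,x_{t-1}-x_t\rangle+\langle Q_T,x_T\rangle .$$
The be-the-leader lemma (Kalai and Vempala, 2005) gives $\sum_t\langle z_t,x_t\rangle\le\sum_tz_t(a)+D_R$. Finally, $\sum_tz_t(a)=\sum_ty_t(a)-Q_T(a)$. ∎

### 4.1 Proof of Theorem 4.1

**Feasibility.** Here $y_t\ge0$, so $Q_t\ge0$ and $z_t\in[0,2]^N$. Part (a) of the next lemma lets us apply Lemma 4.2.

**Lemma 4.4.** *With the parameters of Theorem 4.1, the following hold for all $t$ and $i$.*

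- *(a) Condition (3) is satisfied.*
- *(b) If $z_t(i)=2$, then $x_t(i)\le x_{t-1}(i)$.*
- *(c) $x_{t-1}(i)-x_t(i)\le\frac{3}{2\sqrt T}\,x_t(i)^{3/2}$.*

*Proof.* Write $R(x)=\sum_i\psi(x(i))$, so that $\psi''(r)=8\tau/r+2\sqrt T\,r^{-3/2}$. For $\lambda\in[0,1]$, let $p(\lambda)$ minimize $\langle\sum_{s<t}z_s+\lambda z_t,\,x\rangle+R(x)$ over $\Delta_N$. Then $p(0)=x_{t-1}$ and $p(1)=x_t$.

The minimizer has positive coordinates because $\psi'(0+)=-\infty$. It is smooth in $\lambda$ by the implicit function theorem. Differentiating the optimality conditions gives
$$p_i'=w_i\big(\bar z-z_t(i)\big),\qquad w_i=\frac1{\psi''(p_i)},\qquad \bar z=\frac{\sum_jw_jz_t(j)}{\sum_jw_j}\in[0,2].$$
Since $w_i\le p_i/(8\tau)$, we have $|(\log p_i)'|\le1/(4\tau)$, which proves (a). If $z_t(i)=2$, then $p_i'\le0$, which proves (b). For (c), use $p_i\le e^{1/4}x_t(i)$ to get
$$-p_i'\le2w_i\le p_i^{3/2}/\sqrt T\le e^{3/8}x_t(i)^{3/2}/\sqrt T,$$
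and note that $e^{3/8}<3/2$. ∎

**Regret Analysis.** We first bound the backlog. We have $\mathbb E_ty_t=l_t$. By (3), $x_{t-1}\le e^{1/4}q_t$, and so
$$\mathbb E_t\,y_t(i)^2\le2/q_t(i)\le3/x_{t-1}(i).$$

Fix an arm and omit its index. If $Q_t>0$, then $z_t=2$. In that case $Q_t=Q_{t-1}+y_t-2$, and $x_t\le x_{t-1}$ by Lemma 4.4(b). So in all cases, for any $\alpha\ge1$,
$$x_t^\alpha Q_t^2\le x_{t-1}^\alpha(Q_{t-1}+y_t-2)^2 .$$
Now $\mathbb E_t[y_t-2]\le-1$ and $\mathbb E_t(y_t-2)^2\le3/x_{t-1}+4\le7/x_{t-1}$. Hence
$$\mathbb E_t\big[x_t^\alpha Q_t^2\big]\le x_{t-1}^\alpha Q_{t-1}^2-2x_{t-1}^\alpha Q_{t-1}+7x_{t-1}^{\alpha-1}.\tag{4}$$

Sum (4) over rounds and arms. With $\alpha=1$ we get $\mathbb E\sum_ix_T(i)Q_T(i)^2\le7NT$. Jensen's inequality then gives
$$\mathbb E\langle Q_T,x_T\rangle\le\sqrt{7NT}.\tag{5}$$
With $\alpha=3/2$, using $\sum_i\sqrt{x_t(i)}\le\sqrt N$, we get
$$\sum_{t=0}^{T-1}\mathbb E\sum_ix_t(i)^{3/2}Q_t(i)\le\tfrac72T\sqrt N .\tag{6}$$
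The corresponding term for $t=T$ is bounded by (5). Also, $\sum_iz_t(i)x_t(i)^{3/2}\le2$ and $D_R\le8\tau\log N+8\sqrt{NT}$.

Combining Lemmas 4.2, 4.3 and 4.4(c) with (5), (6) and $Q_T\geq 0$ yields
$$\begin{aligned}\mathrm{Regret}&\le8\tau\log N+8\sqrt{NT}+\frac3{2\sqrt T}\Big(2T+\tfrac72T\sqrt N+\sqrt{7NT}\Big)+\sqrt{7NT}\\&\le8\tau\log N+23\sqrt{NT}.\end{aligned}$$
Since $\tau\le3T/B$, this is the claimed bound. The regret is also trivially at most $T$.

**Lower Bound.** A batched bandit learner can be run in the experts problem. Theorem 3.4 therefore gives a lower bound of $\Omega(\min\{T,\frac TB\log N\})$. Even without batching, every learner has worst-case regret $\Omega(\min\{T,\sqrt{NT}\})$ (Auer et al., 2002, Theorem 5.1). The larger of these two bounds has the stated order. ∎

### 4.2 Batched Bandit Linear Optimization

For linear bandits we use the estimator and exploration scheme of Dani et al. (2007) and Bubeck et al. (2012). The estimates can now be negative, so the backlog needs a different potential. The proof is in the appendix.

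**Theorem 4.5 (Batched linear bandits).** *For $N\ge2$ actions in $\mathbb R^n$, there is a $B$-batch learner with*
$$\mathrm{Regret}=O\Big(\sqrt{nT\log N}+\frac TB\log N\Big).$$

Any compact action set has a $1/T$-net of size at most $(3T)^n$ in the norm whose unit ball is its symmetric convex hull. Restricting to the net costs at most $1$, and gives regret $O(n\sqrt{T\log T}+\frac{nT}B\log T)$ for $T\geq 2$. In the worst case over action sets, this bound (capped at $T$) is optimal up to logarithmic factors. The first term is needed without batching (Dani et al., 2007), and the second by Theorem 3.4.

## 5 Conclusion

Against an oblivious adversary, the price of playing in $B$ batches is additive and proportional to $T/B$. We determined it up to constants for experts, the sphere, the cube and multi-armed bandits. A single random shift of a regular schedule attains the optimal rate, so adapting the schedule to the data gains at most a constant factor.

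Our guarantees concern expected regret, and we do not determine the best regret attainable with high probability. It would also be useful to have a computationally efficient version of Theorem 4.5 for large action sets.

## Appendix A: Proof for Bandit Linear Optimization

*Proof of Theorem 4.5.* We may assume $n\log N\le T$, since the regret never exceeds $2T$. By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\mu$ on the actions whose second-moment matrix $\Sigma_\mu$ satisfies $a^\top\Sigma_\mu^{-1}a\le n$ for every action $a$. Set
$$\eta=\min\Big\{\frac1{16\tau},\ \frac1{256n},\ \sqrt{\frac{\log N}{nT}}\Big\},\qquad\kappa=16\eta\le\frac1{16},\qquad\gamma=8n\kappa\le\frac12 .$$
Run Algorithm 2 with $R(x)=\frac1\eta\sum_ax(a)\log x(a)$ and
$$y_t(a)=2b_t\,l_t(a'_t)\,a^\top\Sigma_t^{-1}a'_t,\qquad\Sigma_t=\sum_aq_t(a)\,aa^\top .$$

**Feasibility.** Since $z_t\in[-2,2]^N$, each ratio $x_t(a)/x_{t-1}(a)$ lies in $[e^{-4\eta},e^{4\eta}]$. So (3) holds and Lemma 4.2 applies.

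**Regret.** We have $\mathbb E_ty_t=l_t$. Let $v_t(a)=\mathbb E_t\,y_t(a)^2$, so that $v_t(a)\le2a^\top\Sigma_t^{-1}a$. We know that $\Sigma_t\succeq\gamma\Sigma_\mu$, that $x_{t-1}\le2e^{1/4}q_t\le3q_t$, and that $\sum_aq_t(a)\,a^\top\Sigma_t^{-1}a=n$. These facts give
$$|y_t(a)|\le\frac1{4\kappa},\qquad v_t(a)\le\frac1{4\kappa},\qquad\langle x_{t-1},v_t\rangle\le6n.\tag{7}$$

Define the even potential $\phi(r)=(\cosh\kappa r-1)/\kappa^2\ge r^2/2$. For $r\ge0$ we have $\phi'(r)\ge\max\{\kappa\phi(r),\,r\}$. Thus $\phi(r+1)\ge e^\kappa\phi(r)$ and $\phi(r+1)\ge\phi(r)+r$. Averaging these two bounds gives $\phi(r+1)\ge e^{\kappa/2}\phi(r)+r/2$. So for any real $Q$, with $r=(|Q|-1)_+$,
$$e^\kappa\phi(r)\le\phi(Q),\qquad e^{\kappa/2}\phi(r)\le\phi(Q)-r/2.\tag{8}$$

Fix an action and omit its index. Put $r_{t-1}=(|Q_{t-1}|-1)_+$. Let $c$ be the point of $[-2,2]$ nearest to $Q_{t-1}+l_t$, and set
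$$m=Q_{t-1}+l_t-c,\qquad \xi=y_t-l_t .$$
Then $|m|\le r_{t-1}$. Since $|Q_t|$ is the distance from $Q_{t-1}+y_t$ to $[-2,2]$, we also have $|Q_t|\le|m+\xi|$.

By (7), $|\kappa\xi|\le1$. As $\mathbb E_t\xi=0$, it follows that $\mathbb E_te^{\pm\kappa\xi}\le1+\kappa^2v_t$. Therefore
$$\mathbb E_t\,\phi(Q_t)\le(1+\kappa^2v_t)\,\phi(m)+v_t\le e^{\kappa/4}\phi(r_{t-1})+v_t.\tag{9}$$

We use (9) twice. First, together with (7) and (8), it gives
$$\mathbb E\phi(Q_t)\le e^{-3\kappa/4}\,\mathbb E\phi(Q_{t-1})+\frac1{4\kappa}.$$
Since $1-e^{-3\kappa/4}\ge\kappa/2$, induction shows that $\mathbb E\phi(Q_T)\le1/(2\kappa^2)$. Hence $\mathbb E|Q_T(a)|\le1/\kappa$ for every action $a$.

Second, since $x_t\le e^{\kappa/4}x_{t-1}$, inequalities (8) and (9) give
$$\mathbb E_t\big[x_t\phi(Q_t)\big]\le x_{t-1}\big(\phi(Q_{t-1})-r_{t-1}/2+2v_t\big).$$
Sum this over actions and rounds, and apply (7):
$$\mathbb E\langle x_T,\phi(Q_T)\rangle+\frac12\sum_{t=0}^{T-1}\mathbb E\langle x_t,r_t\rangle\le12nT .$$
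Using $\phi(Q)\ge Q^2/2$ and $|Q_t|\le r_t+1$, we conclude that
$$\mathbb E\langle x_T,|Q_T|\rangle\le5\sqrt{nT},\qquad\sum_{t=0}^{T-1}\mathbb E\langle x_t,|Q_t|\rangle\le25nT .$$

Finally, $|x_{t-1}-x_t|\le(e^{4\eta}-1)x_t\le8\eta x_t$ and $D_R=\log N/\eta$. Lemmas 4.2 and 4.3 now give
$$\mathrm{Regret}\le\gamma T+\frac{\log N}\eta+8\eta\big(2T+25nT+5\sqrt{nT}\big)+5\sqrt{nT}+\frac1\kappa .$$
By the choice of $\eta$, this is $O(\sqrt{nT\log N}+\tau\log N+n\log N)$. The last term is at most the first because $n\log N\le T$, and $\tau\le3T/B$. ∎
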